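# Halving the Exponent for the Bounded Unsplittable Flow Problem in Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-bounded unsplittable flow problem (UFP), no demand exceeds a $\frac1K$ fraction of the smallest edge capacity. The known approximation ratios for directed graphs, such as the $O(Kn^{1/K})$ of Azar and Regev, have the exponent $\frac1K$ or $\frac1{K+1}$ of general packing programs. We lower the exponent to $\frac1{2K}$ on directed *acyclic* graphs. For every integer $K\ge1$ we give a randomized algorithm, running in expected polynomial time, with ratio $\min\{\sqrt n,l\}^{1/K}\log^{O(1)}n$. Here $n$ is the number of vertices and $l$ is the number of requests. The same bound holds for the integrality gap of the flow relaxation.

The main tool is a structural theorem. Any routing of $p$ pairs with polylogarithmic congestion in an acyclic graph can be rebuilt from $\tilde O(p\min\{p,\sqrt n\})$ edge-disjoint path segments, with congestion that is still polylogarithmic. This theorem is tight up to polylogarithmic factors, and it fails in graphs with cycles.

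## 1 Introduction

An instance of the unsplittable flow problem (UFP) consists of a graph with $n$ vertices and $m$ capacitated edges, together with $l$ requests. Each request has a source, a sink, a demand and a profit. The goal is to select requests of maximum total profit and give each a single path, without exceeding any capacity. The instance is *$K$-bounded* if $d_{max}\le u_{min}/K$, where $d_{max}$ is the largest demand and $u_{min}$ is the smallest capacity. With unit demands, unit profits and all capacities equal to $K$, this is the edge-disjoint paths problem with congestion $K$.

**Previous results:** Randomized rounding [17] gives a constant ratio when $K=\Omega(\log n)$. For constant $K$, refinements of it give $O(n^{1/(K-1)})$ [3] and $O(n^{1/K})$ [13]. Azar and Regev [2] obtained $O(KD^{1/K})$ by a combinatorial algorithm, where $D\le n$ bounds the length of the paths. They also showed that no deterministic online algorithm beats $\Omega(Kn^{1/K})$, even on a line. For unit demands and integer capacities, the rounding of packing programs gives $O(m^{1/(K+1)})$ [18].

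These analyses treat a path as an arbitrary set of edges. For arbitrary sets the exponent $\frac1{K+1}$ is optimal unless NP = ZPP [4], so an improvement has to use the structure of the graph.

In undirected graphs such an improvement is known: disjoint paths with congestion 2 admit a polylogarithmic approximation [9]. In directed graphs the ratio must remain polynomial. Chuzhoy, Guruswami, Khanna and Talwar [7, 8] proved $n^{\Omega(1/K)}$ hardness, assuming that NP has no randomized $n^{O(\log\log n)}$ time algorithms. They also gave an integrality gap of $n^{1/(3K+O(1))}$ on layered, and hence acyclic, graphs.

For acyclic graphs, Chekuri, Khanna and Shepherd [5] gave an $O(\sqrt n)$ approximation when $K=1$. Combining their treatment of long paths with the $D^{1/K}$ bound for short paths leads to the exponent $\frac1{K+1}$ again. We know of no smaller exponent for acyclic graphs for any constant $K$.

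**Our results:** For acyclic graphs we achieve the exponent $\frac1{2K}$, a polynomial improvement for every fixed integer $K\ge2$. For example, the ratio for half-disjoint paths ($K=2$) becomes $\tilde O(n^{1/4})$. The exponent of the integrality gap in acyclic graphs is now known to lie between $\frac1{3K+O(1)}$ and $\frac1{2K}$.

We obtain this by showing that the length bound $D$ can be replaced by roughly $\min\{\sqrt n,l\}$. The paths themselves may have to be long. However, they can be assembled from a small collection of edge-disjoint segments, and each segment behaves like a single edge. In summary:

- **Bounded UFP** (acyclic graphs, integer $K\ge1$): a randomized $\min\{\sqrt n,l\}^{1/K}\log^{O(1)}n$ approximation relative to the flow relaxation (Theorem 4.1).
- **Shortening** (acyclic graphs): a routing of $p$ pairs with polylogarithmic congestion can be rebuilt from $\tilde O(p\min\{p,\sqrt n\})$ edge-disjoint segments, keeping the congestion polylogarithmic (Theorem 3.5).
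- **Limits of shortening:** this number of segments is nearly optimal, and acyclicity is necessary (Theorems 5.1 and 5.2).

Our algorithm solves linear programs. The exponent of the logarithm is a large absolute constant, which we have not optimized. We obtain no improvement for directed graphs with cycles.

**Techniques and related work:** The proof has three parts. First we redistribute the commodities inside the total flow, so that adjacent edges carry nearly the same mixture of commodities. Next we treat the total flow as one commodity and turn it into a few edge-disjoint paths. Finally we write this change as a sum of short closed walks. The mixture is nearly constant along a short walk, so all commodities can follow the change while keeping their endpoints.

The first part uses exchanges of subpaths, a familiar operation (see [1]). Its counting step follows Coppersmith and Elkin [10], who bound the size of distance preservers by counting the places where two paths branch. Langberg, Sprintson and Bruck [14] proved related bounds on merging paths in acyclic networks. In those two works, paths of different terminals do not compete for capacity. The third part uses expander decomposition [12], the mixing argument of Mihail [15], and the idea of decomposing a graph into short cycles [6].

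## 2 Notation

The input graph $G$ is simple, directed and acyclic, and edge $e$ has capacity $u(e)$. Request $j$ is $(s_j,t_j,d_j,r_j)$, and $r_{max}$ is the largest profit. We assume that $s_j\ne t_j$ and that $t_j$ is reachable from $s_j$. All other graphs may have parallel edges. Logarithms are to base 2, and $\|\cdot\|$ is the $\ell_1$ norm.

A *routing* of pairs $(s_1,t_1),\dots,(s_p,t_p)$ consists of one $s_i$–$t_i$ path for each $i$. Its *congestion* is the largest number of paths on an edge. For a function $h$ on the edges, $\partial h(v)$ is the total value leaving $v$ minus the total value entering $v$. A *lane* of $h$ is a directed path on which $h$ is constant and positive.

An *immersion* of a graph $H$ is a graph on the same vertices whose edges are represented by pairwise edge-disjoint directed paths of $H$ with the same ends. It has at most as many edges as $H$, and it is acyclic if $H$ is. An immersion of an immersion is an immersion. In an acyclic graph, a routing in an immersion gives a routing in $H$ with the same congestion.

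We use the following Chernoff bound [16]. If $X$ is a sum of independent $\{0,1\}$ variables and $a\ge6\,\mathbb E X$, then $\Pr[X\ge a]\le2^{-a}$.

Ignoring directions, a connected graph $U$ is a *$\sigma$-expander* if every real function $\phi$ on its vertices satisfies

$$\sum_{vv'\in E(U)}(\phi(v)-\phi(v'))^2\ \ge\ \sigma\min_{\alpha}\sum_v\deg_U(v)(\phi(v)-\alpha)^2 .$$

The following decomposition is standard (see [12]).

**Lemma 2.1** *Given a graph with $M$ edges and $0<\epsilon\le1$, one can remove at most $\epsilon M$ edges in polynomial time so that every remaining component with an edge is a $\sigma$-expander, where $\sigma=\Omega(\epsilon^2/\log^2(2M))$.*

**Proof:** Suppose a component is not a $\sigma$-expander. Cheeger's inequality efficiently gives a set $S$, of at most half the component's volume (sum of degrees), with $O(\sqrt\sigma)\,\mathrm{vol}(S)$ boundary edges. Remove these edges and charge them to the edge ends in $S$. An edge end is charged at most $\log(2M)$ times, so $O(\sqrt\sigma M\log(2M))$ edges are removed in total. ■

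## 3 Shortening a Routing

In this section $H$ is an acyclic graph with $n$ vertices and $M$ edges, and we are given a routing of $p$ pairs in it. Unused edges are discarded. Let $f(e)\ge1$ and $f(v)$ be the numbers of paths containing the edge $e$ and the vertex $v$. Put

$$\lambda=\min\{p,\sqrt n\}.$$

### 3.1 Mixing the Commodities

A *splitting* of $f$ is a list $f_1,\dots,f_p$, where $f_i$ is a unit $s_i$–$t_i$ flow and $\sum_if_i(e)=f(e)$ for every edge. Let $f_i(v)$ be the amount of $f_i$ entering $v$, plus 1 if $v=s_i$. Then $\sum_if_i(v)=f(v)$.

The *mixture* at an edge or non-isolated vertex $x$ is the probability vector

$$\pi_x=\big(f_1(x),\dots,f_p(x)\big)/f(x).$$

For $e=(v,v')$ let $\delta(e)=\|\pi_e-\pi_v\|+\|\pi_e-\pi_{v'}\|$.

**Lemma 3.1** *A splitting with $\sum_ef(e)\delta(e)\le4p\lambda$ can be found in polynomial time.*

**Proof:** Since $f$ is fixed, minimizing this sum is a linear program. It is therefore enough to prove existence.

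Consider all lists $\mu_1,\dots,\mu_p$, where $\mu_i$ is a distribution on $s_i$–$t_i$ paths and the edge marginals form a splitting. This set is compact, and it contains the given routing. Choose a list that maximizes the sum of the entropies.

Let $P$ be an $s_i$–$t_i$ path and $Q$ an $s_j$–$t_j$ path, where possibly $i=j$. Exchange their subpaths between two common vertices. By acyclicity the results $P'$ and $Q'$ are paths. We claim that

$$\mu_i(P)\mu_j(Q)=\mu_i(P')\mu_j(Q').\tag{1}$$

Otherwise, by symmetry, assume that the left side is larger. Move a small mass from $P$ to $P'$ in $\mu_i$, and the same mass from $Q$ to $Q'$ in $\mu_j$. The total flow on each edge is unchanged. The right derivative of the sum of the entropies is

$$\log\frac{\mu_i(P)\mu_j(Q)}{\mu_i(P')\mu_j(Q')}\in(0,\infty],$$

which contradicts maximality.

Draw $P_i\sim\mu_i$ and $Q_j\sim\mu_j$, all independently. Let $\mathcal L_{ij}(v)$ be the event that $v$ is the last common vertex of $P_i$ and $Q_j$, and let $L(v)=\sum_{i,j}\Pr[\mathcal L_{ij}(v)]$. Then

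$$\sum_vL(v)\le p^2\qquad\text{and}\qquad L(v)\le f(v)^2 .$$

Let $e$ be an edge leaving $v$. We have

$$f_i(e)f(v)-f_i(v)f(e)=\sum_j\Big(\Pr[e\in P_i,\ v\in Q_j]-\Pr[v\in P_i,\ e\in Q_j]\Big).$$

Consider the pairs of paths for which $v$ is a common vertex but not the last one. Exchange their subpaths between $v$ and the last common vertex. This preserves the set of common vertices, so it is an involution. It preserves probability by (1), and it interchanges the conditions $e\in P_i$ and $e\in Q_j$. These pairs therefore cancel, and

$$|f_i(e)f(v)-f_i(v)f(e)|\le\sum_j\Big(\Pr[\mathcal L_{ij}(v),\ e\in P_i]+\Pr[\mathcal L_{ij}(v),\ e\in Q_j]\Big).$$

Summing over $i$ and over the edges leaving $v$ gives

$$\sum_{e\text{ leaves }v}f(e)\|\pi_e-\pi_v\|\le\frac{2L(v)}{f(v)}\le2\min\{L(v),\sqrt{L(v)}\}.$$

The sum over all $v$ is at most $2p^2$. By Cauchy–Schwarz it is also at most $2p\sqrt n$. The same argument with first common vertices handles entering edges. ■

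### 3.2 Algorithm for a Single Commodity

The next lemma preserves only the net supply of each vertex. It ignores which source is connected to which sink.

**Lemma 3.2** *Let $U$ be an acyclic graph with $N\ge1$ edges, let $h:E(U)\to(0,1]$ be rational, and let $b=\sum_v\lceil|\partial h(v)|\rceil$. In polynomial time one can find $h':E(U)\to[0,2]$ with $\partial h'=\partial h$, together with a partition of its support into $O(\sqrt{bN})$ lanes.*

**Proof:** Acyclicity implies $b\ge1$. If $N\le16b$, keep $h$ and let each edge be a lane. Otherwise put $R=\lfloor\sqrt{N/b}\rfloor\ge4$.

We maintain an immersion of $U$ with edge values in $[0,2]$, still denoted by $h$, and we never change $\partial h$. An edge is *fractional* if its value is not an integer, *unit* if its value is 1, and *heavy* if its value exceeds 1.

*Cleaning.* Apply the following operations for as long as possible.

1. Delete an edge of value 0.
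2. If an edge entering a vertex and an edge leaving it have the same value, concatenate them into one edge.
3. If the fractional edges contain an undirected cycle, push flow around it until one of its edges becomes integral.

Each operation decreases the number of edges or the number of fractional edges. None increases the number of edges, of fractional edges or of heavy edges.

After cleaning, the fractional edges form a forest, and each of its leaves has $\partial h\neq0$. Call a vertex *special* if it has $\partial h\ne0$ or at least three fractional edges. There are at most $2b$ special vertices. They cut the forest into fewer than $2b$ undirected paths, which we call *chains*.

Fix a direction of traversal for each chain $\gamma$. Let $\chi_\gamma$ be $+1$ on its forward edges, $-1$ on its backward edges, and 0 elsewhere. Conservation modulo 1 at the inner vertices gives a number $x_\gamma\in(0,1)$ such that $h-x_\gamma\chi_\gamma$ is integral on $\gamma$.

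Call a non-isolated vertex *regular* if it is not special and has no heavy edge. By operation 2, the unit edges at any vertex all enter it or all leave it. A regular vertex must therefore have fractional edges, and so it has exactly two. If one entered and the other left, their values would be equal and operation 2 would apply. Hence a regular vertex has exactly three edges: two fractional edges of total value 1, both entering or both leaving, and one unit edge in the opposite direction.

A *cross edge* is a unit edge that joins regular vertices of different chains.

*Removing most cross edges.* While there are more than $20bR$ cross edges, perform the following pass.

Choose $4b$ cross edges and mark their ends, so that along each chain the marks are at distance at least $R$ from each other and from the ends of the chain. A greedy choice succeeds. Indeed, the chain ends exclude at most $4bR$ vertices, the marks exclude at most $16bR$, and each vertex has at most one cross edge. The $8b$ marks cut the chains into *pieces*, at least $8b$ of which have $R$ or more edges.

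Consider the auxiliary graph whose nodes are the marks and the special vertices. Its edges are the chosen edges and the pieces that are still fractional. While it has a cycle, push flow around the cycle until a piece becomes integral. Every cycle contains a piece, because the chosen edges form a matching. All edges of a piece become integral at the same time.

During these pushes, each edge of a piece stays between the floor and the ceiling of its initial value. The value of a chosen edge equals the sum of the two values entering its tail, so it stays in $[0,2]$.

At the end the auxiliary graph is a forest on at most $10b$ nodes, and it contains the $4b$ chosen edges. So at most $6b$ pieces remain, and at least $2b$ pieces of length at least $R$ have become integral. We finish the pass by cleaning.

A pass reduces the number of fractional edges by at least $2bR-4b\ge bR$, and it creates at most $4b$ heavy edges. There are thus at most $N/(bR)$ passes. After the last one there are at most $20bR$ cross edges and $k\le4N/R$ heavy edges.

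*Exceptional edges.* Call an edge *exceptional* if it is a cross edge or has an end that is not regular. A non-isolated vertex that is not regular is special or has a heavy edge. So these vertices have $O(b+k)$ ends of non-unit edges in total.

The unit edges at such a vertex $v$ all point the same way. Their number is therefore at most $|\partial h(v)|$ plus twice the number of non-unit edges at $v$. Hence the number of exceptional edges is

$$B=O(bR+N/R)=O(\sqrt{bN}).$$

Every other edge joins two regular vertices of the same chain.

*Removing the chains.* Let $h_0=h-\sum_\gamma x_\gamma\chi_\gamma$, which has values in $\{0,1,2\}$. At a regular vertex, $h_0$ is 1 on one entering edge and one leaving edge, and 0 on the third edge.

The non-exceptional edges with $h_0=1$ therefore partition the regular vertices into vertex-disjoint directed paths, possibly single vertices. We call them *tracks*. All vertices of a track lie on one chain. The first vertex of a track is entered by an exceptional edge, so there are at most $B$ tracks.

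For each chain $\gamma$ we build a walk $W_\gamma$ from its first vertex to its last, ignoring edge directions. Repeat the following two moves.

1. If the current vertex is regular, move along its track to the vertex of that track that comes last on $\gamma$.
2. Traverse the next edge of $\gamma$. Call this edge a *step*.

Each track is visited at most once, and no step is repeated. A step is either exceptional, or leads from a track to a vertex outside that track. So no step is a track edge, and there are at most $2B$ steps over all chains.

Let $h'=h_0+\sum_\gamma x_\gamma\chi_{W_\gamma}$, where $\chi_{W_\gamma}$ is the signed indicator of the walk. Since $W_\gamma$ and $\gamma$ have the same ends, $\partial h'=\partial h$. On a step, $h'=h$. On the traversed part of a track, $h'$ is constantly $1+x_\gamma$ or constantly $1-x_\gamma$. Elsewhere $h'=h_0$.

Thus $0\le h'\le2$. Its support consists of exceptional edges, steps and tracks, and each track splits into at most three lanes. This gives $O(B)$ lanes. Expanding the edges of the immersion turns them into lanes in $U$. ■

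### 3.3 Short Closed Walks

For an edge $e$, let $e^+$ be an arc in the direction of $e$ and let $e^-$ be the opposite arc. For a walk $\omega$, let $n_\omega(a)$ be the number of times it uses the arc $a$.

**Lemma 3.3** *Let $U$ be a $\sigma$-expander with at most $M$ edges. Let $w\ge0$ be a circulation on its arcs with $1\le w(e^+)+w(e^-)\le3c$ for every edge, and let $0<\eta\le\frac12$. For some $\tau=O(\frac c\sigma\log\frac{cM}\eta)$, there are weights $y_\omega\ge0$ on the closed directed walks with at most $\tau$ arcs such that, for every arc $a$,*

$$(1-2\eta)\,w(a)\le\sum_\omega y_\omega n_\omega(a)\le w(a).$$

**Proof:** Let $W=\sum_aw(a)\le3cM$, and let $W\nu(v)$ be the weight leaving $v$. Since $w$ is a circulation,

$$\tfrac12\deg_U(v)\le W\nu(v)\le\tfrac{3c}2\deg_U(v).$$

Consider the Markov chain $\Gamma$ that stays at $v$ with probability $\frac12$, and takes an arc $a$ leaving $v$ with probability $w(a)/(2W\nu(v))$. Its stationary distribution is $\nu$. We work in $L^2(\nu)$. For $\phi$ of mean zero,

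$$\langle\phi,(I-\Gamma)\phi\rangle=\frac1{4W}\sum_{a=(v,v')}w(a)(\phi(v)-\phi(v'))^2\ge\frac{\sigma}{6c}\langle\phi,\phi\rangle .$$

The matrix $2\Gamma-I$ is stochastic and preserves $\nu$, so it is a contraction. Hence

$$\langle\Gamma\phi,\Gamma\phi\rangle\le\langle\phi,\Gamma\phi\rangle\le\Big(1-\frac\sigma{6c}\Big)\langle\phi,\phi\rangle .$$

Apply this repeatedly to $\phi=\mathbf 1_v/\nu(v)-1$, and use $\nu\ge1/(2W)$. For a suitable $\tau$ of the stated order and all $v,v'$,

$$\Big|\frac{\Gamma^{\tau-1}(v',v)}{\nu(v)}-1\Big|\le2W\Big(1-\frac\sigma{6c}\Big)^{(\tau-1)/2}\le\eta .$$

Give each trajectory of $\tau$ moves that returns to its starting vertex the product of its transition probabilities. The trajectories that use $a=(v,v')$ in a given position have total weight

$$\frac{w(a)}{2W\nu(v)}\,\Gamma^{\tau-1}(v',v)\ \in\ [1-\eta,\,1+\eta]\cdot\frac{w(a)}{2W}.$$

Multiply all weights by $2W/((1+\eta)\tau)$ and omit the idle moves. ■

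### 3.4 A Combined Algorithm

Suppose that the routing has congestion at most $c$, where $c\ge\log(4M)$ is an integer. For flows $g_1,\dots,g_p$ write $g(e)=(g_1(e),\dots,g_p(e))$.

A *junction* is a pair of consecutive edges of a lane. A routing *breaks* a junction if one of its paths uses exactly one of the two edges.

> $Routine_1(H,c)$:
> 1. If $M\le p\lambda$, return $H$ and its routing. Otherwise let $\epsilon=(p\lambda/M)^{2/5}$.
> 2. Apply Lemma 2.1, and call the removed edges *boundary edges*.
> 3. On each component, apply Lemma 3.2 to $f/c$, and let $f'$ be $c$ times the result. On each boundary edge let $f'=f$, and make the edge a lane by itself.
> 4. Compute the mixtures $\pi$ of Lemma 3.1.
> 5. Find unit $s_i$–$t_i$ flows $g_i$, with $\|g(e)\|\le3c$ for every edge, that minimize
> $$Z=\sum_{e}\ \sum_{v\text{ an end of }e}\|g(e)-f'(e)\pi_v\|.$$
> 6. Draw one path from each $g_i$ independently, as described below.
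> 7. Cut the lanes at the broken junctions. The resulting segments and the used edges outside the lanes are the edges of the new graph. Discard the unused ones.

**Lemma 3.4** *There is an absolute constant $A\ge1$ such that the following holds. $Routine_1$ runs in polynomial time. With probability at least $\frac14$, it returns an immersion of $H$ with at most $Ac^5M^{4/5}(p\lambda)^{1/5}$ edges, together with a routing of all $p$ pairs in it with congestion at most $18c$.*

**Proof:** Assume $M>p\lambda$, as the other case is trivial. Step 5 is a linear program, so the running time is polynomial. Note that

$$p\le p\lambda=\epsilon^{5/2}M\le\epsilon M\qquad\text{and}\qquad\sqrt\epsilon\,M=M^{4/5}(p\lambda)^{1/5}.$$

*The number of lanes.* For a component $U$, the parameter $b_U$ of Lemma 3.2 is at most the number of ends of boundary edges and of paths that lie in $U$. Thus $\sum_Ub_U\le2\epsilon M+2p\le4\epsilon M$. By Cauchy–Schwarz, the number of lanes is at most

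$$\epsilon M+\sum_UO\big(\sqrt{b_U|E(U)|}\big)=O(\sqrt\epsilon\,M).\tag{2}$$

*The value of $Z$.* We exhibit a good feasible solution for step 5. For each non-boundary edge let $w(e^+)=f'(e)$ and $w(e^-)=f(e)$. The restrictions of $f$ and $f'$ to a component have the same net supplies, so $w$ is a circulation. Also $1\le f+f'\le3c$.

Apply Lemma 3.3 to every component with $\eta=1/(6cM)$. Since $c\ge\log(4M)$, we have $\sigma=\Omega(\epsilon^2/c^2)$, and we may take $\tau=O(c^4/\epsilon^2)$. The total arc weight that the walks fail to cover is at most $2\eta\cdot3cM=1$.

For a walk $\omega$, let $\pi_\omega$ be the coordinatewise minimum of the mixtures at its vertices and edges. In each coordinate, the initial value exceeds the minimum by at most the total variation along the walk. Summing over the coordinates gives

$$1-\|\pi_\omega\|\le\sum_e\big(n_\omega(e^+)+n_\omega(e^-)\big)\,\delta(e).\tag{3}$$

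Define the vectors $z(a)=\sum_\omega y_\omega n_\omega(a)\pi_\omega$. Each coordinate of $z$ is a circulation. If $a$ is an arc of $e$, and $x$ is $e$ or an end of $e$, then coordinatewise

$$0\le z(a)\le w(a)\pi_x.\tag{4}$$

By (3), Lemma 3.1 and $f\ge1$,

$$\sum_a\big(w(a)-\|z(a)\|\big)\le1+\tau\sum_\omega y_\omega(1-\|\pi_\omega\|)\le1+3c\tau\sum_e\delta(e)\le1+12c\tau p\lambda.\tag{5}$$

Now put

$$g(e)=f(e)\pi_e-z(e^-)+z(e^+),$$

where $z=0$ on boundary edges. By (4) we have $g(e)\ge0$ and $\|g(e)\|\le f(e)+f'(e)\le3c$. Each $g_i$ differs from $f_i$ by a circulation, so it is a unit $s_i$–$t_i$ flow.

If $v$ is an end of a non-boundary edge $e$, then

$$g(e)-f'(e)\pi_v=\big[w(e^-)\pi_e-z(e^-)\big]-\big[w(e^+)\pi_v-z(e^+)\big].$$

Both brackets are nonnegative by (4). Their norms are therefore the terms of $e^-$ and $e^+$ on the left side of (5). A boundary edge contributes $f(e)\delta(e)$ to $Z$. Altogether,

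$$Z\le2(1+12c\tau p\lambda)+4p\lambda=O(c^5\epsilon^{-2}p\lambda)=O(c^5\sqrt\epsilon\,M).\tag{6}$$

*Drawing the paths.* From now on $g$ is the solution found in step 5, which satisfies (6). Fix $i$ and a vertex $v\ne s_i,t_i$. The junctions at $v$ form a matching between entering and leaving edges. We can therefore pair the entering flow of $g_i$ with its leaving flow so that each junction $(e,e')$ receives $\min\{g_i(e),g_i(e')\}$. By acyclicity, this minimum is 0 for junctions at $s_i$ or $t_i$.

Choose the first edge of the path according to $g_i$, and choose each later edge in proportion to these pairings. The path contains $e$ with probability $g_i(e)$. It contains exactly one edge of a junction $(e,e')$ with probability $|g_i(e)-g_i(e')|$.

Since $f'(e)=f'(e')$, a junction $(e,e')$ at $v$ is broken with probability at most

$$\|g(e)-g(e')\|\le\|g(e)-f'(e)\pi_v\|+\|g(e')-f'(e')\pi_v\|.$$

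An edge outside the lanes has $f'(e)=0$. It is used with probability at most $\|g(e)\|$, which is also a term of $Z$. No term is charged twice. So the expected number of broken junctions plus used edges outside the lanes is at most $Z$, and with probability at least $\frac12$ this number is at most $2Z$. In that case (2) and (6) give the claimed number of edges.

A path that uses one edge of a segment uses the whole segment, because no junction inside it is broken. Hence the paths form a routing in the new graph. Every expected load is at most $3c$, so the congestion exceeds $18c$ with probability at most $M2^{-18c}\le\frac14$. ■

It remains to iterate.

> $SHORTEN(H,c)$:
> Let $T=\lceil\log_{5/4}\log(4M)\rceil$. For $k=0,\dots,T-1$:
> - Repeat $Routine_1(H,18^kc)$ until its output meets both bounds of Lemma 3.4.
> - Replace $H$ and its routing by this output.

**Theorem 3.5** *Let $H$ be an acyclic graph with $n$ vertices and $M$ edges. Suppose we are given a routing of $p$ pairs with congestion at most $c$, where $c\ge\log(4M)$ is an integer. In expected polynomial time, $SHORTEN$ finds an immersion of $H$ with at most $c^{O(1)}\,p\min\{p,\sqrt n\}$ edges, and a routing of the same pairs in it with congestion $c^{O(1)}$.*

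**Proof:** The number of edges never grows, so Lemma 3.4 applies in every iteration. Since $\log_{5/4}18<13$, the final congestion is at most $C=18^Tc\le18c^{14}$.

Let $\rho_k$ be the number of edges after $k$ iterations, divided by $p\lambda$. Then $\rho_0\le M$ and $\rho_{k+1}\le AC^5\rho_k^{4/5}$. Therefore

$$\rho_T\le(AC^5)^5\,M^{(4/5)^T}\le2(AC^5)^5=c^{O(1)}.\qquad■$$

## 4 Algorithm for the K-bounded UFP

The flow relaxation has a variable $x_{j,P}\ge0$ for each request $j$ and each $s_j$–$t_j$ path $P$. Write $x_j=\sum_Px_{j,P}$. The relaxation maximizes $\sum_jr_jx_j$ subject to

$$x_j\le1\quad\text{for all }j,\qquad\sum_j\sum_{P\ni e}d_jx_{j,P}\le u(e)\quad\text{for all }e.$$

Denote its value by $LP$. We solve the equivalent edge formulation, decompose the solution into polynomially many paths, and take a basic optimal solution on those paths.

A request is *whole* if one of its variables equals 1. It is *split* if $x_j>0$ and it is not whole. In a basic solution, the number of positive variables is at most $m+|\{j:x_j=1\}|$. A split request has $x_j<1$ or has at least two positive variables. So there are at most $m$ split requests.

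We preprocess them much as in [2]. A split request is *tiny* if $d_j\le u_{min}/m$, and *cheap* if $r_j\le r_{max}/m$. The other split requests fall into $O(\log^2n)$ *classes*. A class has demands in $(d/2,d]$ and profits in $(r/2,r]$, where $d=2^{-a}u_{min}/K$ and $r=2^{-a'}r_{max}$ for integers $a,a'\ge0$.

We may assume that $K\le\lceil\log n\rceil$. Otherwise replace $K$ by $\lceil\log n\rceil$, for which $n^{1/(2K)}\le2$. Let $c=24\lceil\log n\rceil$.

> $DAGROUTE$: Return the most profitable of the following solutions.
> - The whole requests, on their paths.
> - The tiny requests, on arbitrary paths.
> - A single request of profit $r_{max}$.
> - The output of $Routine_2(S)$, for each class $S$.

> $Routine_2(S)$:
> 1. Replace each edge $e$ by $k_e=\min\{m,\lfloor u(e)/(Kd)\rfloor\}$ parallel copies.
> 2. Independently for each $j\in S$, choose path $P$ with probability $x_{j,P}$, and no path with probability $1-x_j$. Use a uniformly random copy of each edge of the chosen path.
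> 3. If no path is chosen or the congestion exceeds $c$, return the empty solution. Otherwise apply $SHORTEN$.
> 4. Let $C$ be the new congestion, and let $D$ be the average number of immersion edges on a path. Keep each path independently with probability $q=1/\big(C(2D)^{1/K}\big)$.
> 5. Return the kept paths that have no edge lying on $K$ or more other kept paths.

**Theorem 4.1** *For every integer $K\ge1$ and every $K$-bounded* UFP *instance on a directed acyclic graph, $DAGROUTE$ runs in expected polynomial time. It returns a feasible solution of expected profit at least*

$$\frac{LP}{\min\{\sqrt n,\,l\}^{1/K}\,\log^{O(1)}n},$$

*where the hidden constants do not depend on $K$.*

**Proof:** The first three solutions are clearly feasible. In $Routine_2$ we have $k_e\ge1$, and at most $K$ returned paths use each copy of $e$. Their total demand on $e$ is at most $k_eKd\le u(e)$, so this solution is feasible as well.

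For a class $S$ let $F=\sum_{j\in S}x_j$. The value $LP$ is at most the sum of the following $O(\log^2n)$ terms: the profit of the whole requests, the profit of the tiny requests, $r_{max}$ for the cheap requests, and $rF$ for each class. The first three terms are attained by the algorithm. If $F<1$, then $rF\le r_{max}$. It remains to analyze a class with $F\ge1$.

The expected number of chosen paths through $e$ is at most $\min\{m,2u(e)/d\}\le4Kk_e$. Each copy thus has expected load at most $4K\le c/6$. There are at most $m^2\le n^4$ copies, so the congestion exceeds $c$ with probability at most $n^{-20}$.

Let $p$ be the number of chosen paths, or 0 if the congestion exceeds $c$. Then

$$\mathbb E\,p\ge F-mn^{-20}\ge F/2 .$$

Condition on an outcome with $p\ge1$. Since $c\ge\log(4n^4)$ and $p\le l$, Theorem 3.5 gives $C=\log^{O(1)}n$ and at most $p\min\{\sqrt n,l\}\log^{O(1)}n$ edges. Each edge lies on at most $C$ paths, so

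$$D\le\min\{\sqrt n,l\}\log^{O(1)}n .$$

A given edge of a kept path lies on $K$ or more other kept paths with probability at most $\binom CKq^K\le(Cq)^K=\frac1{2D}$. The total length of the paths is $pD$. The expected number of kept paths that are not returned is therefore at most $q\cdot pD\cdot\frac1{2D}=qp/2$.

So at least $qp/2$ paths are returned in expectation, and each has profit more than $r/2$. Finally, $1/q\le\min\{\sqrt n,l\}^{1/K}\log^{O(1)}n$, which proves the theorem. ■

The theorem also holds with capacities on the vertices. Replace each vertex by an edge of the same capacity, which keeps the graph acyclic and doubles $n$.

## 5 Lower Bounds

The bounds in this section concern Theorem 3.5. They are not hardness results. The first uses the familiar example of pairwise crossing paths [11].

**Theorem 5.1** *For every $p\ge2$ there is an acyclic graph with $n=p^2+p$ vertices, and $p$ pairs that can be routed with congestion 2, with the following property. Every immersion in which the pairs can be routed with congestion $C$ has at least $p(p-1)/C^2$ edges.*

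**Proof:** Draw $p$ line segments across a vertical strip, so that every two cross in its interior and no three meet. Direct them from left to right, and let their ends be the pairs. Replace each crossing by a short edge that both segments use. The graph is planar and acyclic, and the segments give a routing with congestion 2.

By planarity, any paths for two different pairs share a vertex. This vertex is an end of a short edge, which both paths must use. They therefore share an edge of the immersion. One edge accounts for at most $\binom C2$ of the $\binom p2$ pairs of paths. ■

**Theorem 5.2** *For every $k\ge1$ there is a directed graph with $2k+4$ vertices and two pairs, each connected by a path, such that every immersion in which both pairs can be routed has at least $k$ edges.*

**Proof:** Take vertex-disjoint edges $e_1,\dots,e_k$. Add private connecting edges to form an $s_1$–$t_1$ path through $e_1,\dots,e_k$ and an $s_2$–$t_2$ path through $e_k,\dots,e_1$. These are the only walks between the terminals that repeat no edge, so every routing in an immersion expands to them.

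The immersion edge that contains $e_i$ is used by both paths, so it consists of $e_i$ alone. This gives $k$ distinct edges. ■

## 6 Conclusion

In acyclic graphs, the $K$-bounded UFP can be approximated with exponent $\frac1{2K}$. For every integer $K\ge2$, this is below the exponent that is possible for general packing programs.

Three questions remain open. The first is the exact exponent of the integrality gap, between $\frac1{3K+O(1)}$ and $\frac1{2K}$. The second is whether our ratio can be achieved in all directed graphs. By Theorem 5.2, this would require a way to handle paths that meet many times in opposite orders. The third is whether it can be achieved by a combinatorial algorithm in the spirit of [2].
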